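\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{float,amsmath,amssymb,cite}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\nm}[1]{\Vert #1\Vert_2}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Ph}{\mathbf{\Phi}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}

\begin{document}

\title{A Short Common Analysis of the SP and CoSaMP Algorithms
under the Restricted Isometry Property}
\author{Claude}
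\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subspace Pursuit (SP) and Compressive Sampling Matching Pursuit (CoSaMP)
are two standard greedy algorithms of compressed sensing (CS). Song, Xia
and Liu proved that they converge linearly, up to the noise level, when the
restricted isometry constants (RICs) satisfy $\delta_{3s}<0.4859$ and
$\delta_{4s}<0.5$, respectively. In this paper, both theorems, including
their convergence rates and error coefficients, are derived from one short
argument. It rests on a Pythagorean splitting of the error and an
elementary thresholding inequality. The same argument relaxes the condition
for SP to $\delta_{3s}<0.5298$ and recovers the condition of Zhao and Luo
for CoSaMP. Sparsity defects and measurement noise are allowed throughout.
\end{abstract}

\section{Introduction}\label{sec:intro}

Compressed sensing (CS) \cite{CT,Donoho} asks for the recovery of a signal
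$\vx\in\mathbb{R}^N$ with at most $s$ nonzero entries, called $s$-sparse,
from $\vy=\Ph\vx$, where $\Ph\in\mathbb{R}^{m\times N}$ and $m\ll N$.
Finding the sparsest solution of a linear system is NP-hard in general, so
one turns to $\ell_1$ minimization or to the cheaper greedy pursuits. A
guarantee for such a method is usually an upper bound on a restricted
isometry constant (RIC) of $\Ph$ under which all $s$-sparse signals are
stably recovered.

Two widely used greedy pursuits are the subspace pursuit (SP) of Dai and
Milenkovic \cite{DM} and the compressive sampling matching pursuit (CoSaMP)
of Needell and Tropp \cite{NT}. Their original guarantees have been relaxed
several times. For SP, Lee, Bresler and Junge \cite{LBJ} reached
$\delta_{3s}<0.325$. For CoSaMP, Foucart \cite{F12} reached
$\delta_{4s}<0.38427$, and Foucart and Rauhut \cite{FR} reached
$\delta_{4s}<0.4782$. Jain, Tewari and Dhillon \cite{JTD} analyzed the two
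algorithms as one family, with the bound $0.35$. Song, Xia and Liu
\cite{SXL} obtained $\delta_{3s}<0.4859$ for SP and $\delta_{4s}<0.5$ for
CoSaMP, and Zhao and Luo \cite{ZL} raised the latter bound to about
$0.5102$. The analysis in \cite{SXL} needs a separate identification lemma
for each algorithm and a third comparison of index sets for pruning. Both
\cite{SXL} and \cite{ZL} control the least squares step by solving a
quadratic inequality that mixes signal and noise.

In this paper, we give a simpler proof of the two theorems of \cite{SXL}.
The idea is to measure the error of an iterate only outside the set on
which the algorithm enforces the normal equations. In both algorithms, this
part of the error has at most as many nonzero entries as the identification
step selects, and the correlation vector approximates it with relative
error at most the RIC. Identification and pruning then become instances of
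the same thresholding inequality. The approximation property and the least
squares estimate are the two terms of a single sum of squares, from which
the noise is removed beforehand by a projection. No quadratic inequality
for the error has to be solved, and the second least squares step of SP
drops out of the recursion. The last fact improves the condition for SP to
$\delta_{3s}<0.5298$, which to our knowledge is new.

Section~\ref{sec:prelim} fixes the notation and recalls the algorithms.
Section~\ref{sec:sp} develops the common argument and applies it to SP, and
Section~\ref{sec:cosamp} applies it to CoSaMP. Section~\ref{sec:concl} is a
summary. The Appendix proves the thresholding inequality and compares our
constants with those of \cite{SXL}. No proof relies on a cited result.

\section{Preliminaries}\label{sec:prelim}

For $T\subseteq\{1,\ldots,N\}$, we write $\overline{T}$ for its complement,
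$\vx_T\in\mathbb{R}^N$ for the vector equal to $\vx$ on $T$ and to zero
elsewhere, and $\Ph_T$ for the matrix of columns indexed by $T$. The
transpose of $\Ph$ is $\Ph^*$. A \emph{top-$l$ set} of a vector is a set of
$l$ indices at which its magnitudes are largest, with ties broken
arbitrarily.

Let $\vx\in\mathbb{R}^N$ be any signal, $S$ a top-$s$ set of $\vx$, and
$\ve\in\mathbb{R}^m$ any noise. We work in the general CS model
\begin{equation}\label{eq:model}
\vy=\Ph\vx+\ve=\Ph\vx_S+\ve',\qquad \ve'=\Ph\vx_{\overline{S}}+\ve .
\end{equation}
The \emph{correlation vector} of $\vz\in\mathbb{R}^N$ is
\[
\vg(\vz)=\Ph^*(\vy-\Ph\vz).
\]
The \emph{least squares solution on $T$} is the vector $\vz$ that minimizes
$\nm{\vy-\Ph\vz}$ subject to $\supp(\vz)\subseteq T$. It satisfies the
normal equations $\vg(\vz)_T=\mathbf{0}$. The two algorithms can be
written together.

\begin{algorithm}[H]
Input: $\vy,\Ph,s$. Put $k=s$ for SP and $k=2s$ for CoSaMP.\\
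Start from $S^0=\emptyset$, $\vx^0=\mathbf{0}$. For $n=1,2,\ldots$:
\begin{enumerate}
\item Choose a top-$k$ set $\Delta S$ of $\vg(\vx^{n-1})$.
\item Put $\tilde S^n=S^{n-1}\cup\Delta S$.
\item Let $\tilde{\vx}^n$ be the least squares solution on $\tilde S^n$.
\item Choose a top-$s$ set $S^n$ of $\tilde{\vx}^n$.
\item SP: let $\vx^n$ be the least squares solution on $S^n$.\\
CoSaMP: put $\vx^n=(\tilde{\vx}^n)_{S^n}$.
\end{enumerate}
\caption{SP and CoSaMP}
\end{algorithm}

Steps 1 and 2 are known as identification, step 3 as debiasing, and step 4
as pruning.

\begin{definition}[\cite{CT}]
The RIC $\delta_l$ of $\Ph$ is the least $\delta\ge0$ for which every
$l$-sparse $\vv$ obeys the restricted isometry property (RIP)
\[
(1-\delta)\nm{\vv}^2\le\nm{\Ph\vv}^2\le(1+\delta)\nm{\vv}^2 .
\]
\end{definition}

From now on $\delta=\delta_{2s+k}$, which is $\delta_{3s}$ for SP and
$\delta_{4s}$ for CoSaMP. We assume $\delta<1$ and abbreviate
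\[
\gamma=\frac{1}{\sqrt{1-\delta^2}},\qquad t=\gamma\delta,\qquad
\eta=\frac{\nm{\ve'}}{\sqrt{1-\delta}},
\]
so that $1+t^2=\gamma^2$. If $|U|\le 2s+k$, the eigenvalues of
$\Ph_U^*\Ph_U$ lie in $[1-\delta,1+\delta]$. Since also
$1+\delta\le1/(1-\delta)$, every $\vv$ supported in $U$ and every
$\vf\in\mathbb{R}^m$ satisfy
\begin{gather}
\nm{\vv-(\Ph^*\Ph\vv)_U}\le\delta\nm{\vv},\label{eq:rip1}\\
\nm{\vv}\le\frac{\nm{\Ph\vv}}{\sqrt{1-\delta}},\qquad
\nm{(\Ph^*\vf)_U}\le\frac{\nm{\vf}}{\sqrt{1-\delta}}.\label{eq:rip2}
\end{gather}

We need one known fact about thresholding. Its first part is the comparison
used by Foucart \cite{F11}, and its second part is due to Shen and Li
\cite{SL} and Zhao and Luo \cite{ZL}. Appendix~\ref{app:thr} proves both
in a few lines.

\begin{lemma}[Thresholding]\label{lem:thr}
Let $\va$ be $l$-sparse, let $L$ be a top-$l$ set of $\vb$, and let
$\varphi=(1+\sqrt5)/2$. Then
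\begin{align}
\nm{\va_{\overline{L}}}&\le\sqrt2\,\nm{\va-\vb},\label{eq:thr1}\\
\nm{\va-\vb_L}&\le\varphi\,\nm{\va-\vb}.\label{eq:thr2}
\end{align}
\end{lemma}

\section{Subspace Pursuit}\label{sec:sp}

Like the earlier analyses \cite{DM,NT,SXL}, ours follows one iteration
through identification, debiasing and pruning, and as in \cite{SXL} we
split the new error orthogonally along $\tilde S^n$. The simplification
comes from the next two lemmas, which serve both algorithms. The first is
the only place where \eqref{eq:rip1} and \eqref{eq:rip2} are used.

\begin{lemma}[Pythagorean splitting]\label{lem:split}
Suppose that $\vg(\vz)_Z=\mathbf{0}$ for a possibly empty set $Z$, and put
$\va=(\vx_S-\vz)_{\overline{Z}}$. If $U\supseteq S\cup Z\cup\supp(\vz)$ and
$|U|\le2s+k$, then
\begin{align}
\nm{\va-\vg(\vz)_U}&\le\delta\nm{\va}+\eta,\label{eq:off}\\
\nm{(\vx_S-\vz)_Z}&\le t\nm{\va}+\eta.\label{eq:on}
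\end{align}
\end{lemma}

\begin{IEEEproof}
Projecting $\ve'$ onto the range of $\Ph_Z$, write $\ve'=\Ph\vp+\vf$ with
$\supp(\vp)\subseteq Z$ and $(\Ph^*\vf)_Z=\mathbf{0}$. Both summands have
norm at most $\nm{\ve'}$, so \eqref{eq:rip2} gives
\begin{equation}\label{eq:noise}
\nm{\vp}\le\eta,\qquad\nm{(\Ph^*\vf)_U}\le\eta .
\end{equation}
Put
\[
\vv=(\vx_S-\vz)_Z+\vp,\qquad \vw=\vg(\vz)_U-(\Ph^*\vf)_U .
\]
Since $\vy-\Ph\vz=\Ph(\va+\vv)+\vf$, we have $\vw=(\Ph^*\Ph(\va+\vv))_U$.
Now $\va$ and $\vw$ vanish on $Z$, while $\vv$ is supported in $Z$. Hence
\eqref{eq:rip1}, applied to $\va+\vv$, reads
$\nm{\va-\vw}^2+\nm{\vv}^2\le\delta^2(\nm{\va}^2+\nm{\vv}^2)$, that is,
\begin{equation}\label{eq:key}
\nm{\va-\vw}^2+(1-\delta^2)\nm{\vv}^2\le\delta^2\nm{\va}^2 .
\end{equation}
Thus $\nm{\va-\vw}\le\delta\nm{\va}$ and $\nm{\vv}\le t\nm{\va}$. By
\eqref{eq:noise} and the triangle inequality, these give \eqref{eq:off} and
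\eqref{eq:on}.
\end{IEEEproof}

\begin{remark}
For a least squares solution on $Z$ and $\ve'=\mathbf{0}$, each half of
Lemma~\ref{lem:split} is familiar. Inequality \eqref{eq:on} is the
debiasing estimate of \cite{F11}. Inequality \eqref{eq:off} says that
projecting out some columns preserves the RIP of the others, a fact used
for orthogonal matching pursuit in \cite{CW} and, with a weaker constant,
in \cite{DW}. The bound on $\vp$ is the least squares noise bound of
\cite{NT}. What we add is that \eqref{eq:key} yields both halves at once,
and that \eqref{eq:off} settles identification for both algorithms.
\end{remark}

Put $Z^n=S^n$ for SP and $Z^n=\emptyset$ for CoSaMP, so that
$\vg(\vx^n)_{Z^n}=\mathbf{0}$ for all $n\ge0$. We track the norm
$D_n=\nm{\va^n}$ of
\[
\va^n=(\vx_S-\vx^n)_{\overline{Z^n}}=
\begin{cases}
(\vx_S)_{\overline{S^n}}&\text{for SP},\\
\vx_S-\vx^n&\text{for CoSaMP}.
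\end{cases}
\]
These are the error measures of \cite{DM} and \cite{NT}, respectively. In
either case $\va^n$ is $k$-sparse and agrees with $\vx_S$ outside $S^n$,
and $D_0=\nm{\vx_S}$.

\begin{lemma}[Identification and debiasing]\label{lem:step}
In the $n$-th iteration of either algorithm, let
\[
T=\tilde S^n,\quad u=\nm{\vx_{S\setminus T}},\quad
r=\nm{\vx_{S\cap T}-\tilde{\vx}^n}.
\]
For any $c\ge0$, with $\lambda=\sqrt{2(1+c^2t^2)}$,
\begin{equation}\label{eq:step}
\sqrt{u^2+c^2r^2}\le\lambda\delta D_{n-1}+(\lambda+c)\eta .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $U=S\cup T$, so that $|U|\le2s+k$. As $\Delta S\subseteq U$, it is also
a top-$k$ set of $\vg(\vx^{n-1})_U$. The $k$-sparse vector $\va=\va^{n-1}$
agrees with $\vx_S$ on $\overline{T}\subseteq\overline{\Delta S}$. Using
Lemma~\ref{lem:split} with $\vz=\vx^{n-1}$ and $Z=Z^{n-1}$, we get
\begin{align*}
u\le\nm{\va_{\overline{\Delta S}}}
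&\overset{\eqref{eq:thr1}}{\le}\sqrt2\,\nm{\va-\vg(\vx^{n-1})_U}\\
&\overset{\eqref{eq:off}}{\le}\sqrt2\,(\delta D_{n-1}+\eta).
\end{align*}
Next, \eqref{eq:on} with $\vz=\tilde{\vx}^n$ and $Z=T$ says that
$r\le tu+\eta$. By the triangle inequality in $\mathbb{R}^2$,
\[
\sqrt{u^2+c^2r^2}\le\sqrt{1+c^2t^2}\;u+c\eta ,
\]
and inserting the bound on $u$ gives \eqref{eq:step}.
\end{IEEEproof}

Only pruning remains, and we can state the result for SP.

\begin{theorem}\label{thm:sp}
In the model \eqref{eq:model}, suppose that
\[
\delta=\delta_{3s}<\tfrac12\sqrt{\sqrt{17}-3}=0.52988\ldots
\]
Then the iterates of SP obey
\begin{equation}\label{eq:sp}
\nm{\vx_S-\vx^n}\le\gamma\rho^n\nm{\vx_S}+\tau\nm{\ve'},
\end{equation}
where
\[
\rho=\sqrt{\frac{2\delta^2(1+\delta^2)}{1-\delta^2}}<1,\qquad
(1-\rho)\tau=\frac{1+2\sqrt2\,\gamma^2}{\sqrt{1-\delta}} .
\]
\end{theorem}

\begin{IEEEproof}
Use the notation of Lemma~\ref{lem:step}. Since $\vx_{S\cap T}$ is
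$s$-sparse and $S^n$ is a top-$s$ set of $\tilde{\vx}^n$,
\[
D_n^2\le u^2+\nm{(\vx_{S\cap T})_{\overline{S^n}}}^2
\overset{\eqref{eq:thr1}}{\le}u^2+2r^2 .
\]
Take $c=\sqrt2$ in \eqref{eq:step}. Then $\lambda\delta=\rho$ and
$\lambda+c\le\sqrt{2(\lambda^2+c^2)}=2\sqrt2\,\gamma$, so
\[
D_n\le\rho D_{n-1}+2\sqrt2\,\gamma\eta .
\]
The hypothesis is equivalent to $2\delta^4+3\delta^2<1$, that is, to
$\rho<1$. Therefore
$D_n\le\rho^n\nm{\vx_S}+2\sqrt2\,\gamma\eta/(1-\rho)$. Finally,
\eqref{eq:on} with $\vz=\vx^n$, $Z=S^n$ and $U=S\cup S^n$ gives
\[
\nm{\vx_S-\vx^n}\le\sqrt{D_n^2+(tD_n+\eta)^2}\le\gamma D_n+\eta ,
\]
and \eqref{eq:sp} follows.
\end{IEEEproof}

Theorem~\ref{thm:sp} contains the main theorem of Song, Xia and Liu. Their
constants, which we mark with bars, are expressed through
\[
\tau_1=\frac{\sqrt{2(1-\delta)}+\sqrt{1+\delta}}{1-\delta}.
\]
The arithmetic needed for the comparison is in Appendix~\ref{app:cmp}.

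\begin{corollary}[Theorem 1 of \cite{SXL}]\label{cor:sp}
If $\delta=\delta_{3s}<\sqrt{\sqrt5-2}\approx0.4859$, then for all $n\ge0$
the iterates of SP obey
\begin{equation}\label{eq:sxl}
\nm{\vx_S-\vx^n}\le\bar\rho^{\,n}\nm{\vx_S}+\bar\tau\nm{\ve'},
\end{equation}
where
\begin{align*}
\bar\rho&=\frac{\sqrt{2\delta^2(1+\delta^2)}}{1-\delta^2}<1,\\
(1-\bar\rho)\bar\tau&=
\Bigg(1+\sqrt{\frac{2\delta^2}{1-\delta^2}}\Bigg)\tau_1
+\sqrt{\frac{2}{1-\delta}} .
\end{align*}
\end{corollary}

The figure $0.4859$ in \cite{SXL} is the rounded value of
$\sqrt{\sqrt5-2}$, the point at which $\bar\rho=1$. Observe that
$\bar\rho=\gamma\rho$. The analysis in \cite{SXL} pays the factor $\gamma$
for step 5 in every iteration, whereas \eqref{eq:sp} pays it once. This
accounts for the wider range of $\delta_{3s}$. As a numerical example, at
$\delta_{3s}=0.3063$ one has $\bar\rho\approx0.5$ and
$\bar\tau\approx13.13$, while $\rho\approx0.476$ and $\tau\approx9.44$.

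\section{Compressive Sampling Matching Pursuit}\label{sec:cosamp}

The weakest condition on $\delta_{4s}$ for CoSaMP that we know of is due to
Zhao and Luo \cite{ZL}, who used \eqref{eq:thr2} in the pruning step.
Lemma~\ref{lem:step} already covers steps 1--3 of CoSaMP, so their
condition and their rate follow without a further lemma.

\begin{theorem}\label{thm:cosamp}
In the model \eqref{eq:model}, suppose that $\delta=\delta_{4s}<\delta_*$,
where $\delta_*=0.51016\ldots$ is the positive root of
$2\varphi\delta^4+3\delta^2=1$. Then the iterates of CoSaMP obey
\begin{equation}\label{eq:cosamp}
\nm{\vx_S-\vx^n}\le\rho^n\nm{\vx_S}+\tau\nm{\ve'},
\end{equation}
where
\[
\rho=\sqrt{\frac{2\delta^2(1+\varphi\delta^2)}{1-\delta^2}}<1,\qquad
(1-\rho)\tau=\frac{2+\varphi}{\sqrt{1-\delta}} .
\]
\end{theorem}

\begin{IEEEproof}
Use the notation of Lemma~\ref{lem:step}. Since
$\vx^n=(\tilde{\vx}^n)_{S^n}$ is supported in $T$,
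\[
D_n^2=u^2+\nm{\vx_{S\cap T}-(\tilde{\vx}^n)_{S^n}}^2
\overset{\eqref{eq:thr2}}{\le}u^2+\varphi^2r^2 .
\]
Take $c=\varphi$ in \eqref{eq:step}. Then $\lambda\delta=\rho$, because
$\varphi^2-1=\varphi$. Both $\rho$ and $\lambda$ increase strictly with
$\delta$, and at $\delta_*$ they equal $1$ and $1/\delta_*<2$. Hence
$\rho<1$ and
\[
D_n\le\rho D_{n-1}+(2+\varphi)\eta ,
\]
which gives \eqref{eq:cosamp} by induction.
\end{IEEEproof}

Another comparison of constants, also in Appendix~\ref{app:cmp}, yields
the second theorem of Song, Xia and Liu.

\begin{corollary}[Theorem 2 of \cite{SXL}]\label{cor:cosamp}
If $\delta=\delta_{4s}<0.5$, then for all $n\ge0$ the iterates of CoSaMP
obey \eqref{eq:sxl} with
\begin{align*}
\bar\rho&=\sqrt{\frac{2\delta^2(1+2\delta^2)}{1-\delta^2}}<1,\\
(1-\bar\rho)\bar\tau&=(1+\sqrt2)\,\delta\tau_1+(1+2\sqrt2)\sqrt{1+\delta}.
\end{align*}
\end{corollary}

\section{Conclusion}\label{sec:concl}

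The guarantees of \cite{SXL} for SP and CoSaMP follow, with all their
constants, from the sum of squares \eqref{eq:key} and the thresholding
lemma. Once the error is measured outside the set where the normal
equations are enforced, the two algorithms satisfy the same recursion,
with pruning constant $\sqrt2$ for SP and $\varphi$ for CoSaMP. This gives
convergence for $\delta_{3s}<0.5298$ and $\delta_{4s}<0.5101$,
respectively. We do not claim that these bounds are sharp. The argument
treats the worst cases of identification and debiasing independently, and
coupling them may allow larger RICs.

\appendix

\subsection{Proof of Lemma \ref{lem:thr}}\label{app:thr}

Let $K=\supp(\va)$, $\alpha=\nm{(\va-\vb)_{\overline{L}}}$ and
$\beta=\nm{(\va-\vb)_L}$, so that $\alpha^2+\beta^2=\nm{\va-\vb}^2$. Since
$|K\setminus L|\le|L\setminus K|$, $L$ is a top-$l$ set of $\vb$, and $\va$
vanishes outside $K$,
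\[
\nm{\va_{\overline{L}}}\le\alpha+\nm{\vb_{K\setminus L}}
\le\alpha+\nm{\vb_{L\setminus K}}\le\alpha+\beta .
\]
As $(\alpha+\beta)^2\le2(\alpha^2+\beta^2)$, this proves \eqref{eq:thr1}.
It also gives
\[
\nm{\va-\vb_L}^2\le\beta^2+(\alpha+\beta)^2
\le\varphi^2(\alpha^2+\beta^2),
\]
where we used $2\alpha\beta\le\varphi\alpha^2+\beta^2/\varphi$ and
$1+\varphi=2+1/\varphi=\varphi^2$. This is \eqref{eq:thr2}.

\subsection{Proof of Corollaries \ref{cor:sp} and
\ref{cor:cosamp}}\label{app:cmp}

The condition $\bar\rho<1$ reads $\delta^4+4\delta^2<1$ for SP and
$4\delta^4+3\delta^2<1$ for CoSaMP, and these are the stated hypotheses.
The case $n=0$ of \eqref{eq:sxl} is trivial, so let $n\ge1$. For SP we have
$\bar\rho=\gamma\rho\ge\rho$, whence $\gamma\rho^n\le\bar\rho^{\,n}$. For
CoSaMP we have $\rho\le\bar\rho$, because $\varphi<2$. In both cases it
remains to check that $(1-\rho)\tau\le(1-\bar\rho)\bar\tau$, which then
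implies $\tau\le\bar\tau$.

Put $C=\sqrt{1-\delta}\,(1-\bar\rho)\bar\tau$ and note that
$\sqrt{1-\delta}\,\tau_1\ge1+\sqrt2$. For SP, as $t\le1$,
\begin{align*}
C&\ge(1+\sqrt2\,t)(1+\sqrt2)+\sqrt2\\
&\ge1+2\sqrt2\,(1+t)\ge1+2\sqrt2\,\gamma^2 .
\end{align*}
For CoSaMP, as $\delta+\sqrt{1-\delta^2}\ge1$,
\begin{align*}
C&\ge(3+2\sqrt2)\,\delta+(1+2\sqrt2)\sqrt{1-\delta^2}\\
&\ge1+2\sqrt2>2+\varphi .
\end{align*}
The two final expressions are the values of
$\sqrt{1-\delta}\,(1-\rho)\tau$ in Theorems~\ref{thm:sp} and
\ref{thm:cosamp}, as required.

\end{document}
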